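\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\title{\bf Can a Consensus Run Away? Deviation Consensus and State Convergence over Signed Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the relative-state-flipping model, the differences between node states may vanish while the states themselves escape to infinity. We ask whether such a runaway consensus can survive the randomness of the model. Suppose that arcs are sampled independently with probabilities bounded away from zero and one, that the mean attentions are bounded away from zero, and that the signed graphs jointly have a spanning tree over windows of bounded length. We prove that, almost surely, either the disagreement is unbounded or all states converge to a common finite limit. Arcs may be arbitrarily correlated within a time slot if the spanning trees are positive, the positive updates are averages, and the attentions are uniformly nondegenerate. For independent arcs and strongly connected bounded windows, the disagreement is either eventually below $\exp(-t^\gamma)$ or infinitely often above $\exp(t^\gamma)$, for every $0<\gamma<1/2$, and the exponent $1/2$ is optimal. Strongly connected windows of length $c\log t$ still exclude a runaway when $c$ is small, whereas three nodes can run away with windows of length $C\log t$. The proofs rest on anti-concentration inequalities for products of independent matrices that need not be invertible or identically distributed.
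\end{abstract}

\section{Introduction}

In DeGroot's averaging model \cite{degroot} the range of the node states can only shrink, so nodes that approach each other also approach a limit. Signed networks add antagonistic links to this model. Under the state-flipping rule \cite{altafini} with small weights, the states remain bounded. Under the relative-state-flipping rule a node moves away from its negative neighbors, and no such bound is available. Switching networks are therefore difficult to analyze under this rule \cite{survey}. The known convergence results impose conditions under which attraction overcomes repulsion, for instance through a common Lyapunov function \cite{fontan}.

Shi, Proutiere, Johansson, Baras and Johansson \cite{source} studied the relative-state-flipping rule on a deterministic sequence of signed digraphs, with randomly sampled arcs and random attentions. They gave a sufficient condition for \emph{deviation consensus}, meaning that all differences between states tend to zero. In the remark after their Theorem 2, they point out that the states may nevertheless grow without bound. The mechanism is pursuit: one node follows a second, which flees from the first.

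We ask whether this pursuit can go on forever when the interactions are really random. The speed of the group is bounded by a multiple of its diameter. A runaway therefore requires the graph sequence to balance attraction and repulsion so finely that the diameter tends to zero without being summable. The graph sequence is arbitrary and may be designed for this purpose, but it cannot react to the sampling.

We show that no design succeeds if the graphs jointly have a spanning tree over bounded windows, provided that arcs are sampled independently and nondegenerately and the attentions do not fade. If the spanning trees are positive and the positive updates are averages, nondegenerate attentions can replace the independence of the arcs. No smallness condition on the repulsion is needed. For independent arcs and strongly connected windows we find two sharp scales. With bounded windows, the decay forced on a bounded disagreement is stretched exponential with exponent $1/2$. The window length at which a runaway first becomes possible is of order $\log t$.

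The closest earlier statement is the live-or-die lemma of \cite{beliefs}, by which opinions almost surely agree or diverge. It concerns i.i.d.\ symmetric gossip on a fixed graph, where the average is conserved and a runaway cannot occur. For stationary ergodic matrices, Bougerol and Picard \cite{bp} showed that a product tending to zero almost surely does so exponentially fast. This fails in our setting (Theorem \ref{t3}). For non-stationary products there is a central limit theorem in $\mathrm{SL}(2,\RR)$ \cite{gkm}, and there are local limit theorems in $\mathrm{GL}(d,\RR)$ \cite{hafouta}. These give finer information where they apply, but require invertibility and further nondegeneracy conditions. Our matrices may be singular or simultaneously triangular, and our windows may grow. Non-abelian Littlewood--Offord inequalities \cite{tv,bb} also concern invertible matrices, and bound algebraic events such as hitting a given element.

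Our proofs borrow several ideas. The proof of Theorem \ref{t1} bounds fluctuations from below by a coupling, in the spirit of \cite{chatterjee}, and isolates a dominant monomial as in \cite{mvv}. The proof of Theorem \ref{t2} combines Erd\H{o}s's use of Sperner's theorem \cite{erdos} with a variant of Gou\"ezel's pivotal times \cite{gouezel}. Pivots were used for fluctuation bounds by Choi \cite{choi} and for i.i.d.\ singular matrices by P\'eneau \cite{peneau}. Families of nearly rank-one matrices in general position go back to \cite{ams}.

Section 2 describes the model and the assumptions. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

\subsection*{Graph Theory, Notations and Terminologies}

Digraphs are simple and have node set $\mathcal V=\{1,\dots,n\}$, $n\ge2$. Along the arc $(j,i)$, the tail $j$ influences the head $i$. A digraph has a \emph{spanning tree} if every node is reachable from some root, and it is \emph{strongly connected} if every node is a root. The unit vectors of $\RR^n$ are $\mathbf e_i$, and $\mathbf 1$ is their sum. We equip $X=\RR^n/\RR\mathbf 1$ with the norm $\|s\|=\max_i s_i-\min_i s_i$. Linear maps and functionals carry the induced norms. A \emph{word} over a set of matrices is a finite product of its elements. We put $\log0=-\infty$.

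\section{Network Model and Node Updates}

\subsection{Signed Random Networks}

We use the model of \cite{source}. Let $\mathcal G_t=(\mathcal V,\mathcal E_t)$, $t\ge0$, be deterministic signed digraphs. An arc may change its sign over time. At time $t$ a random set $E_t\subseteq\mathcal E_t$ of arcs is active. Let $N_i^+(t)$ and $N_i^-(t)$ be the sets of tails of the active positive and negative arcs with head $i$. The attentions $B_t$ and $D_t$ are Bernoulli variables with means $b_t$ and $d_t$. All of $E_t,B_t,D_t$, $t\ge0$, are mutually independent.

\subsection{Node Updates}

Fix $\alpha\in(0,1)$ and $\beta>0$. From a deterministic $s(0)\in\RR^n$, the states evolve by
\begin{equation}\label{model}
s_i(t+1)=s_i(t)-\alpha B_t\sum_{j\in N_i^+(t)}\big(s_i(t)-s_j(t)\big)+\beta D_t\sum_{j\in N_i^-(t)}\big(s_i(t)-s_j(t)\big).
\end{equation}
We write this as $s(t+1)=W_ts(t)$. The matrices $W_t$ are independent and fix $\mathbf 1$, so they act on $X$. The \emph{disagreement} is $\HH(t)=\|s(t)\|$.

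The first three assumptions describe the randomness, and the last three the connectivity. Each result uses only some of them.

\medskip
\noindent{\bf H1.} There is $p_*>0$ with $\PP(e\in E_t)\ge p_*$ for all $t$ and $e\in\mathcal E_t$.

\noindent{\bf H2.} There are $p^*<1$ and $\eta>0$ such that, for each $t$, the events $\{e\in E_t\}$ are independent with probabilities at most $p^*$, and $b_t,d_t\ge\eta$.

\noindent{\bf H3.} We have $\alpha<(n-1)^{-1}$, and there is $\eta>0$ with $\eta\le b_t\le1-\eta$ and $d_t\le1-\eta$ for all $t$.

\noindent{\bf H4.} For some $K$, the union of $\mathcal G_t,\dots,\mathcal G_{t+K-1}$ has a spanning tree for every $t$.

\noindent{\bf H5.} H4 holds when only positive arcs are counted.

\noindent{\bf H6.} For a nondecreasing sequence of positive integers $K_t$, the union of $\mathcal G_t,\dots,\mathcal G_{t+K_t-1}$ is strongly connected for every $t$.
\medskip

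H1 and H5 are Assumptions A1 and A7 of \cite{source}. H2 is its A6 together with a lower bound on the attentions, and H6 with constant $K_t$ is its A2.

\section{Main Results}

The following definition expresses that nothing lies between fast agreement and large disagreement.

\begin{defn}
Let $f(t)\to\infty$. Algorithm (\ref{model}) obeys the $f$-dichotomy if, for every initial state, almost surely one of the following holds:
\begin{itemize}
\item[(C)] $\HH(t)\le e^{-f(t)}$ for all large $t$, and all $s_i(t)$ converge to a common finite limit;
\item[(D)] $\HH(t)\ge e^{f(t)}$ for infinitely many $t$.
\end{itemize}
\end{defn}

Under such a dichotomy, almost every path with bounded disagreement converges to a consensus. In particular, deviation consensus implies state convergence.

\subsection{State Convergence}

\begin{thm}\label{t1}
Let H1 hold, and assume either
\begin{itemize}
\item[(a)] H2 and H4, in which case put $\zeta=1$; or
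\item[(b)] H3 and H5, in which case put $\zeta=1/(2n)$.
\end{itemize}
Then (\ref{model}) obeys the $(\log t)^\gamma$-dichotomy for every $\gamma\in(1,1+\zeta)$.
\end{thm}

\begin{remark}
Case (b) covers the standing assumptions of Theorem 2 in \cite{source} with constant mean attentions $b,d\in(0,1)$, whatever the values of $\beta$ and $d$. A runaway is thus impossible in that setting.
\end{remark}

\begin{remark}
Some randomness is needed. Take $n=2$, $\alpha=\beta$ and $B_t=D_t=1$, with a positive arc $(2,1)$ and a negative arc $(1,2)$ that are always active. The pair then travels at a constant gap. Removing the negative arc at a sufficiently sparse infinite set of times gives a runaway consensus under H1 and H5.
\end{remark}

\subsection{Rates and Growing Windows}

\begin{thm}\label{t2}
Let H1, H2 and H6 hold. There is $C_0>0$, depending only on $n,\alpha,\beta,p_*,p^*,\eta$, such that for all initial states, all $1\le T\le T'$ and all $y\in\RR$,
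\begin{equation}\label{anti}
\PP\Big(y\le\log\max_{T\le t\le T'}\HH(t)\le y+1\Big)\le\frac{e^{C_0K_T}}{\sqrt T}.
\end{equation}
If $\kappa:=\limsup_{t\to\infty} K_t/\log t<1/(2C_0)$, then (\ref{model}) obeys the $t^\gamma$-dichotomy for every $\gamma\in(0,\frac12-C_0\kappa)$. In particular, every $\gamma\in(0,\frac12)$ is allowed when $K_t=o(\log t)$.
\end{thm}

\begin{cor}\label{c1}
\begin{itemize}
\item[(i)] In the dichotomies of Theorems \ref{t1} and \ref{t2}, suppose also that $2(n-1)(\alpha+\beta)<1$. Then either (C) holds almost surely for every initial state, or (D) holds almost surely for Lebesgue-almost every initial state.
\item[(ii)] Let H1 and H2 hold, and let $\mathcal G_t\equiv\mathcal G$ be any fixed signed digraph. Then almost surely on the event $\{\HH(t)\to0\}$, all states converge to a common finite limit.
\end{itemize}
\end{cor}

\subsection{Runaway Consensus and Sharpness}

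Let $\Gamma_0$ be the digraph on three nodes with positive arcs $(1,3),(2,3),(3,1)$ and negative arc $(3,2)$. A \emph{schedule} is a sequence $\{\mathcal G_t\}$ in which each graph consists of one arc of $\Gamma_0$.

\begin{thm}\label{t3}
Let $\alpha,p\in(0,1)$, $\beta>0$ and $b,d\in(0,1]$ be arbitrary. Let $b_t\equiv b$ and $d_t\equiv d$, and let the scheduled arc be active with probability $p$, so that H1 and H2 hold. Consider initial states with $s_1(0)\le s_3(0)\le s_2(0)$ and $s_1(0)<s_2(0)$.
\begin{itemize}
\item[(i)] There is a schedule satisfying H6 with $K_t=O(\log t)$ such that, from each of these states, almost surely $\HH(t)\to0$ and $s_i(t)\to+\infty$ for all $i$.
\item[(ii)] For each choice of sign, there is a schedule satisfying H6 with constant $K_t$ such that, from each of these states, almost surely $\log\HH(t)/(\sqrt t\log t)\to\pm1$.
\end{itemize}
\end{thm}

By (i), the order $\log t$ of the windows in Theorem \ref{t2} cannot be increased. By (ii), the exponent $1/2$ cannot be increased in either (C) or (D).

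\section{Proofs of Statements}

\subsection{Supporting Lemmas}

Write $Y(T,T')=\max_{T\le t\le T'}\HH(t)$. The first lemma reduces a dichotomy to an anti-concentration estimate.

\begin{lem}\label{bc}
Let $f$ be nondecreasing with $\sum_te^{-f(t)}<\infty$, and let $T_k\uparrow\infty$ be integers. If
$$\sum_k\PP\big(|\log Y(T_k,T_{k+1})|\le f(T_{k+1})\big)<\infty$$
for every initial state, then the $f$-dichotomy holds.
\end{lem}

\noindent{\it Proof.} By the Borel--Cantelli lemma, almost surely $|\log Y(T_k,T_{k+1})|>f(T_{k+1})$ for all large $k$. If the logarithm is positive infinitely often, (D) holds. Otherwise $\HH(t)\le e^{-f(t)}$ for all large $t$. Since $|s_i(t+1)-s_i(t)|\le(n-1)(\alpha+\beta)\HH(t)$, each state then converges, and the limits agree. \eop

For a signed arc $e=(j,i)$, define
$$\Pi_es=(s_i-s_j)\mathbf e_i,\qquad A_e(z)=I+(z-1)\Pi_e.$$
Thus $A_e(z)$ replaces $s_i$ by $s_j+z(s_i-s_j)$, and $A_e(z)A_e(z')=A_e(zz')$. The update along $e$ alone is $A_e:=A_e(\lambda_e)$, where $\lambda_e=1-\alpha$ for a positive arc and $\lambda_e=1+\beta$ for a negative arc.

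We list the arcs $e_1,\dots,e_{n-1}$ of a spanning tree so that each tail is the root or an earlier head, and put
\begin{equation}\label{F}
F(z)=A_{e_{n-1}}(z_{n-1})\cdots A_{e_1}(z_1).
\end{equation}
The map $F(0)$ copies the state of the root to all nodes, so $F(0)=0$ on $X$.

Every $W_t$ lies in the finite set $\mathcal W$ of matrices with unit row sums and off-diagonal entries in $\{0,\alpha,-\beta\}$. Let $\nu=2^{|\mathcal W|}$. When working under H1 and H2, put $\theta=\eta p_*(1-p^*)^{n^2}$. When working under H1 and H3, put $\theta=\eta^2p_*/|\mathcal W|$. In both cases $\PP(W_t=I)\ge\theta$.

The \emph{alphabet} of a time window is the set of $A\in\mathcal W$ such that $\PP(W_t=A)\ge\theta$ for some $t$ in the window. Under H1 and H2, it contains $A_e$ for every signed arc $e$ of the graphs in the window. Under H1 and H3, for every positive arc $(j,i)$ of these graphs, it contains a stochastic matrix with positive diagonal and positive $(i,j)$ entry. This is because $\PP(B_t=1,\,D_t=0,\,(j,i)\in E_t)\ge\eta^2p_*$.

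\begin{lem}\label{real}
Let a block consist of $\nu\ell$ consecutive windows of length $K$, and let $V$ be the product of the $W_t$ over the block. One of these windows has an alphabet $\mathcal A$ such that $\PP(V=g)\ge\theta^{\nu\ell K}$ for every word $g$ over $\mathcal A$ of length at most $\ell$.
\end{lem}

\noindent{\it Proof.} There are at most $\nu$ alphabets, so some $\ell$ windows share one. Prescribe the letters of $g$ in order, one in each of these windows, and prescribe $I$ in all other slots. \eop

The next lemma gives two words of which one is much smaller than the other, however their size is measured.

\begin{lem}\label{pair}
Under the hypotheses of Theorem \ref{t1}, there are $c,C,N_0>0$ with the following property. For the alphabet of any window of length $K$ and any integer $N\ge N_0$, there is a random pair $(g,h)$ of words of length at most $2nN$ such that, for every seminorm $Z$ on the linear operators of $X$,
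$$\PP\big(Z(h)>e^{-cN}Z(g)\big)\le CN^{-\zeta}.$$
\end{lem}

\noindent{\it Proof.} There are finitely many alphabets, so it suffices to treat one.

\medskip
\noindent Case (a). Take a spanning tree whose matrices $A_{e_i}$ belong to the alphabet. The map (\ref{F}) is affine in each variable and vanishes at $0$. Hence
$$F(z)=\sum_{\emptyset\ne S\subseteq\{1,\dots,n-1\}}z^SF_S,\qquad z^S=\prod_{i\in S}z_i.$$
Let $k_1,\dots,k_{n-1}$ be independent and uniform on $\{0,\dots,N-1\}$. Put $(z_i,z_i')=(\lambda_{e_i}^{k_i},\lambda_{e_i}^{k_i+N})$ if $e_i$ is positive, and $(z_i,z_i')=(\lambda_{e_i}^{k_i+N},\lambda_{e_i}^{k_i})$ if it is negative. Let $g=F(z)$ and $h=F(z')$.

We have $0<z_i'\le\rho^Nz_i$ with $\rho=\max\{1-\alpha,(1+\beta)^{-1}\}$. Therefore $Z(h)\le2^{n-1}\rho^NM$, where $M=\max_Sz^SZ(F_S)$.

Consider $S\ne S'$ with $Z(F_S),Z(F_{S'})>0$, and pick an index $i$ lying in exactly one of the two sets. Given the other exponents, the ratio of $z^SZ(F_S)$ to $z^{S'}Z(F_{S'})$ is a geometric progression in $k_i$ with quotient $\lambda_{e_i}^{\pm1}$. It therefore lies in $[2^{-n},2^n]$ with probability $O(1/N)$, uniformly in $Z$. If this happens for no pair, every term other than the largest is at most $2^{-n}M$. Then $Z(g)\ge M/2$ and $Z(h)\le2^n\rho^NZ(g)$, as required.

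\medskip
\noindent Case (b). Take a positive spanning tree and multiply the corresponding stochastic matrices of the alphabet in the order of (\ref{F}). In the product $P$, the column of the root is strictly positive, so $\|P\|<1$ on $X$.

If $P^n=0$ on $X$, take $g=h=P^n$. Otherwise $P$ is invertible on $X_1=P^nX$. Let $\mu_1,\dots,\mu_r$ be its eigenvalues there, with $1\le r\le n-1$ and $0<\sigma\le|\mu_l|\le\rho<1$. Put $Q=\lfloor N^{1/(2n)}\rfloor$. Dirichlet's simultaneous approximation theorem gives an integer $1\le q\le(6nQ)^r$ with
$$|\arg\mu_l^q|\le\frac{\pi}{3nQ}\qquad(l=1,\dots,r).$$
Note that $qQ=O(\sqrt N)$. Put $N'=\lfloor N/q\rfloor$, which exceeds $Q$ for large $N$.

Let $v_k\in\RR^r$ be the coefficient vector of the remainder of $x^k$ modulo the characteristic polynomial of $P^q|_{X_1}$. For $k_1<\dots<k_r$, the determinant $\det(v_{k_1},\dots,v_{k_r})$ is the Schur polynomial $\det(x_l^{k_i})/\det(x_l^{i-1})$ evaluated at $x_l=\mu_l^q$. (For distinct roots, evaluate the remainders at the roots. The general case follows by continuity.) This polynomial is homogeneous of degree $\sum_ik_i-\binom r2$, and its coefficients are nonnegative integers with sum $\prod_{i<j}(k_j-k_i)/(j-i)$; see \cite[Chapter I]{macdonald}.

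If all $k_i<Q$, each monomial has argument at most $\pi/3$ in absolute value. The determinant then has modulus at least $\frac12\sigma^{nqQ}$. If one $k_i$ is replaced by $N'$, the modulus is at most $N^{n^2}\rho^{q(N'-n)}$. For large $N$, Cramer's rule and the Cayley--Hamilton theorem now give, for any $r$ distinct exponents $k_i\in\{0,\dots,Q-1\}$,
$$P^{qN'+n}=\sum_{i=1}^rc_iP^{qk_i+n}\ \text{ on }X,\qquad\sum_i|c_i|\le\rho^{N/2}.$$
Hence $Z(P^{qN'+n})>\rho^{N/2}Z(P^{qk+n})$ for at most $r-1$ values $k<Q$. Take $h=P^{qN'+n}$ and $g=P^{qk+n}$, with $k$ uniform on $\{0,\dots,Q-1\}$. \eop

For Theorem \ref{t2} we use random operators that are nearly of rank one and have two possible sizes.

\begin{defn}
Let $\epsilon\in(0,1]$. An $\epsilon$-switch is a random operator on $X$ of the form
$$g=c_{a,a'}\Lambda^\xi\,(u_aw_{a'}+\Delta_{a,a',\xi}).$$
Here $a,a',\xi$ are independent, $a$ and $a'$ are uniform on a finite set, and $\xi$ is uniform on $\{0,1\}$. We require that $c_{a,a'}>0$, $\Lambda\ge9$ and $\|\Delta_{a,a',\xi}\|\le\epsilon^2/8$, that $u_a\in X$ and $w_{a'}\in X^*$ have norm one, and that
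\begin{equation}\label{gp}
\PP\big(\|Qu_a\|<\sqrt\epsilon\,\|Q\|\big)\le10^{-5},\qquad\PP\big(|w_{a'}x|<\sqrt\epsilon\,\|x\|\big)\le10^{-5}
\end{equation}
for every linear map $Q$ from $X$ to a normed space and every $x\in X$.
\end{defn}

\begin{lem}\label{lo}
Let $g_1,\dots,g_m$ be independent $\epsilon$-switches, not necessarily with the same law. Let $M_0:\RR\to X$, $M_1,\dots,M_{m-1}:X\to X$ and $M_m:X\to X'$ be arbitrary deterministic linear maps, where $X'$ is a normed space. Then $\Phi=M_mg_mM_{m-1}\cdots g_1M_0$ satisfies
$$\PP\big(y\le\log\|\Phi\|\le y+1\big)\le\frac3{\sqrt{m+1}}\qquad\text{for all }y\in\RR.$$
\end{lem}

\noindent{\it Proof.} Write $u_j,w_j,\xi_j$ for the vector, functional and bit drawn for $g_j$. Put $u_0=1$, and let $w_{m+1}$ be the identity of $X'$. For $0\le i<j\le m+1$, let $Q_{ij}=M_{j-1}g_{j-1}\cdots g_{i+1}M_i$. Call the pair $(i,j)$ \emph{bad} if
$$\|w_jQ_{ij}u_i\|<\epsilon\|Q_{ij}\|.$$
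The pair $(0,m+1)$ is never bad. By (\ref{gp}), given all switches with indices other than $i$ and $j$, the pair $(i,j)$ is bad with probability at most $10^{-4}$.

\medskip
\noindent Step 1. Start from the list $0,1,\dots,m+1$. As long as two neighbors in the list form a bad pair, record the leftmost such pair and delete both its members, except that $0$ and $m+1$ are never deleted. The indices in $\{1,\dots,m\}$ that remain at the end are the \emph{survivors}.

There are at most $5^m$ possible sets of recorded pairs. Indeed, label each index as a survivor, a partner of $0$, a partner of $m+1$, or the left or right member of some other pair. Pairs of the last kind are nested or disjoint, so the labels determine them by bracket matching.

Fix a possible set of $k$ recorded pairs, and order it by increasing $j-i$. If a deleted member of one pair lies in the interval spanned by another pair, then the first pair is nested in the second and is strictly shorter. Thus the switches at the ends of a pair play no role in the badness of earlier pairs. All $k$ pairs are therefore bad with probability at most $10^{-4k}$. If fewer than $m/2$ indices survive, then $k\ge m/4$. This has probability at most $5^m10^{-m}=2^{-m}$.

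\medskip
\noindent Step 2. Whenever the procedure tests a pair $(i,j)$, all indices strictly between $i$ and $j$ have been deleted. The test does not involve $\xi_i$ or $\xi_j$. Hence changing the bits of survivors changes no test. The sample space thus splits into cubes $\{0,1\}^r$, on each of which only the bits of the $r$ survivors vary. The conditional law on each cube is uniform.

Fix a cube with $r\ge1$. Renumber the survivors as $1,\dots,r$ and the last index as $r+1$. Then $\Phi=Q_rg_r\cdots g_1Q_0$, with maps $Q_l$ that are constant on the cube. If some $Q_l=0$, then $\Phi=0$ and the cube contributes nothing. Otherwise, after removing a constant factor, we may assume
$$\|Q_l\|=1,\qquad\|w_{l+1}Q_lu_l\|\ge\epsilon\qquad(l=0,\dots,r).$$

\medskip
\noindent Step 3. Let $\hat g_l=u_lw_l+\Delta_l$ be $g_l$ without its scalar factor, and put
$$x_l=Q_{l-1}\hat g_{l-1}\cdots\hat g_1Q_0,\qquad R_l=Q_r\hat g_r\cdots\hat g_{l+1}Q_l.$$
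We claim that at every point of the cube,
\begin{equation}\label{align}
|w_lx_l|\ge\tfrac\epsilon2\|x_l\|>0,\qquad\|R_lu_l\|\ge\tfrac\epsilon2\|R_l\|>0.
\end{equation}
The first statement holds for $l=1$. If it holds for $l<r$, then $x_{l+1}=(w_lx_l)Q_l(u_l+v)$ with $\|v\|\le\epsilon/4$. Hence $|w_{l+1}x_{l+1}|\ge\frac{3\epsilon}4|w_lx_l|$ and $\|x_{l+1}\|\le\frac54|w_lx_l|$, which proves it for $l+1$.

The second statement holds for $l=r$. If it holds for $l>1$, then $R_{l-1}$ differs from $(R_lu_l)w_lQ_{l-1}$ by a map of norm at most $\frac\epsilon4\|R_lu_l\|$. Hence $\|R_{l-1}u_{l-1}\|\ge\frac{3\epsilon}4\|R_lu_l\|$ and $\|R_{l-1}\|\le\frac54\|R_lu_l\|$, which proves it for $l-1$.

\medskip
\noindent Step 4. We have
$$R_l\hat g_lx_l=(w_lx_l)R_lu_l+R_l\Delta_lx_l.$$
The first term is nonzero and does not depend on $\xi_l$. By (\ref{align}), the second has at most half its norm. Raising $\xi_l$ from $0$ to $1$ therefore multiplies $\|\Phi\|$ by at least $9/3>e$. The points of the cube with $y\le\log\|\Phi\|\le y+1$ consequently form an antichain. By Sperner's theorem, their proportion is at most $2^{-r}\binom r{\lfloor r/2\rfloor}\le r^{-1/2}$. Together with Step 1, the probability in question is at most $2^{-m}+\sqrt{2/m}\le3/\sqrt{m+1}$. \eop

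\begin{lem}\label{sw}
There are $\epsilon$ and $\ell$, depending only on $n,\alpha,\beta$, such that every strongly connected signed digraph $\Gamma$ admits an $\epsilon$-switch whose values are words of length at most $\ell$ over $\{A_e:e\in\Gamma\}$.
\end{lem}

\noindent{\it Proof.} Step 1. We find a rank-one operator $uw$, a number $\Lambda\ge9$, numbers $c_k>0$ and words $h_{\xi,k}$ such that
\begin{equation}\label{r1}
c_k^{-1}\Lambda^{-\xi}h_{\xi,k}\to uw\quad\text{as }k\to\infty,\qquad\xi=0,1.
\end{equation}
If $\Gamma$ has a negative arc $e$, choose an integer $r$ with $\Lambda=(1+\beta)^r\ge9$. Take $h_{\xi,k}=A_e^{k+r\xi}$ and $c_k=(1+\beta)^k$. The limit is $\Pi_e$.

If all arcs are positive, let $\lambda=1-\alpha$ and choose $r$ with $\Lambda=\lambda^{-r}\ge9$. Take a spanning tree with root $o$, and let $i$ be the head of its last arc. Then $F(0,\dots,0,z)s=z(s_i-s_o)\mathbf e_i$ in $X$. So $h_{\xi,k}=F(\lambda^k,\dots,\lambda^k,\lambda^{r(1-\xi)})$ and $c_k=\lambda^r$ satisfy (\ref{r1}).

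\medskip
\noindent Step 2. Let $U\ne\{0\}$ be a subspace of $X$ invariant under all $A_e$, and hence under all $\Pi_e$. It contains a nonconstant $s$, and some arc $(j,i)$ has $s_i\ne s_j$. So $\mathbf e_i\in U$. For any arc $(i,i')$ we have $\Pi_{(i,i')}\mathbf e_i=-\mathbf e_{i'}$. Strong connectivity now gives $U=X$. Thus for all nonzero $\varphi\in X^*$ and $x\in X$, some word $g$ satisfies $\varphi gx\ne0$.

One word can serve finitely many pairs $(\varphi,x)$ at once. To see this, concatenate their individual words, and let $e_1,\dots,e_L$ be the resulting arcs. Each function $\varphi A_{e_L}(z_L)\cdots A_{e_1}(z_1)x$ is a nonzero polynomial, because $A_e(1)=I$. The product of these polynomials cannot vanish on the whole product of the infinite sets $\{\lambda_{e_i}^k:k\ge0\}$.

\medskip
\noindent Step 3. By Step 2 we can choose words $P_a$, $1\le a\le10^5n$, one after another, so that $P_au$ avoids every subspace spanned by at most $n-2$ of the earlier vectors. Any $n-1$ of the vectors $P_au$ then form a basis of $X$. In the same way, choose words $P'_{a'}$ so that any $n-1$ of the functionals $wP'_{a'}$ form a basis of $X^*$. Let $u_a$ and $w_{a'}$ be the normalizations.

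For sufficiently small $\epsilon$, each event in (\ref{gp}) occurs for at most $n-2$ indices, so (\ref{gp}) holds. There are finitely many $\Gamma$, so one $\epsilon$ serves all. By (\ref{r1}), $P_ah_{\xi,k}P'_{a'}$ is an $\epsilon$-switch for a sufficiently large $k$. Let $\ell$ be the largest length of the words used. \eop

\subsection{Proof of Theorem \ref{t1}}

We plant one of the two words of Lemma \ref{pair} at a random place. This barely changes the law of the process, although the two outcomes differ by a power of $T$.

Let $T$ be large, $T'\ge T$, and $Y=Y(T,T')$. Put $N=\lfloor c_0\log T\rfloor$ and $L=2nN\nu K$, with $c_0>0$ so small that $\theta^L\ge T^{-1/2}$. The interval $[0,T)$ contains $m=\lfloor T/L\rfloor$ disjoint blocks of length $L$. Let $V_1,\dots,V_m$ be their matrix products. For block $j$, let $(g_j,h_j)$ be the pair of Lemma \ref{pair} for the alphabet given by Lemma \ref{real}. Let $J$ be uniform on $\{1,\dots,m\}$. We draw $J$ and these pairs independently of each other and of the process.

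Define $Y^g$ and $Y^h$ like $Y$, but with $V_J$ replaced by $g_J$ and $h_J$, respectively. After the first replacement, the law of the block products has density $m^{-1}\sum_j\phi_j(V_j)$ with respect to the original law, where
$$\phi_j(v)=\frac{\PP(g_j=v)}{\PP(V_j=v)}\le T^{1/2}.$$
The variables $\phi_j(V_j)$ are independent, with mean one and variance at most $T^{1/2}$. The total variation distance between the laws of $Y$ and $Y^g$ is therefore at most $\delta:=(T^{1/2}/m)^{1/2}=O(T^{-1/5})$. The same holds for $Y^h$.

Given $J$ and all matrices outside block $J$, we have $Y^g=Z(g_J)$ and $Y^h=Z(h_J)$ for one seminorm $Z$. Lemma \ref{pair} gives, for every $y\in\RR$,
\begin{align*}
\PP(Y\le e^{y+cN})&\le\PP(Y^g\le e^{y+cN})+\delta\\
&\le\PP(Y^h\le e^y)+CN^{-\zeta}+\delta\\
&\le\PP(Y\le e^y)+CN^{-\zeta}+2\delta.
\end{align*}
Thus $\log Y$ lies in any given interval $(y,y+cN]$ with probability $O((\log T)^{-\zeta})$, uniformly in $y$ and $T'$.

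Take $T_k=2^{2^k}$ and $f(t)=(\log t)^\gamma$. For $T=T_k$, the interval $[-f(T_{k+1}),f(T_{k+1})]$ is covered by $O(2^{k(\gamma-1)})$ intervals of length $cN$. The $k$th term of the series in Lemma \ref{bc} is therefore $O(2^{k(\gamma-1-\zeta)})$, which is summable. Since $\gamma>1$, we also have $\sum_te^{-f(t)}<\infty$, and Lemma \ref{bc} applies. \eop

\subsection{Proof of Theorem \ref{t2}}

Take $\epsilon$ and $\ell$ from Lemma \ref{sw}, and put $L=\nu\ell K_T$. The interval $[0,T)$ contains $\lfloor T/L\rfloor$ disjoint blocks of length $L$. Every window of length $K_T$ in it has a strongly connected union graph. By Lemmas \ref{real} and \ref{sw}, the law of each block product dominates $\theta^L$ times the law of some $\epsilon$-switch. We may therefore generate the block products as follows. Mark each block independently with probability $\theta^L$. Draw a switch in each marked block, and draw from the residual law in the others.

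Condition on the marks and on all matrices outside the marked blocks, and let $m$ be the number of marks. The variable $Y(T,T')$ is the norm of $(s(T),\dots,s(T'))$ in $X'=X^{T'-T+1}$ with the maximum norm. By Lemma \ref{lo}, the conditional probability of the event in (\ref{anti}) is at most $3/\sqrt{m+1}$. This bound is trivial for $m=0$. Since $m$ is binomial,
$$\EE\frac1{m+1}\le\frac1{(\lfloor T/L\rfloor+1)\theta^L}\le\frac L{T\theta^L}.$$
Jensen's inequality bounds the probability in (\ref{anti}) by $3(L\theta^{-L}/T)^{1/2}$. This proves (\ref{anti}) for a suitable $C_0$.

Now take $T_k=2^k$ and $f(t)=t^\gamma$. By (\ref{anti}), the $k$th term of the series in Lemma \ref{bc} is at most $2^{k(\gamma+C_0\kappa-1/2+o(1))}$, which is summable. \eop

\subsection{Proof of Corollary \ref{c1}}

\noindent(i) The absolute row sums of $W_t-I$ are less than one, so every $W_t$ is invertible. Hence $\{W_t\cdots W_0\to0\text{ on }X\}$ is a tail event and has probability zero or one. If the probability is one, (D) is excluded for every initial state. If it is zero, the initial states with $\HH(t)\to0$ almost surely form a proper subspace. By Fubini's theorem, (C) then has probability zero for almost every initial state.

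\medskip
\noindent(ii) Choose a strongly connected component of $\mathcal G$ with no entering arc. It evolves autonomously. If it is a single node, its state is constant. Otherwise Theorem \ref{t2} applies to it, so its states converge almost surely on $\{\HH(t)\to0\}$. On this event, all other states have the same limit. \eop

\subsection{Proof of Theorem \ref{t3}}

Each of the four updates preserves the relations $s_1\le s_3\le s_2$ and $s_1<s_2$. Hence $\HH=s_2-s_1$, and both $s_1$ and $s_2$ are nondecreasing. A scheduled update is executed with probability $bp$ if it is positive, and $dp$ if it is negative. Put $\mu=1-bp\alpha$.

\medskip
\noindent(i) We let node $3$ shuttle between the other two nodes. Round $k\ge1$ has target $i_k=2$ if $k$ is odd, and $i_k=1$ if $k$ is even. It schedules $(i_k,3)$ for $L_k$ slots and then $(3,i_k)$ for one slot. Put
$$\ell_k=\big\lceil\log(k+1)/\log(1/\mu)\big\rceil.$$
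Each round will be either \emph{short}, with $L_k=\ell_k$, or \emph{long}, with $L_k=2\ell_k$. Any two consecutive rounds contain all arcs of $\Gamma_0$, so H6 holds with $K_t=O(\log t)$.

The first $L_k$ slots multiply the distance from node $3$ to its target by a random factor $U_k\in(0,1]$. It satisfies
$$\EE U_k=\mu^{L_k},\qquad\EE U_k^2=\big(1-bp\alpha(2-\alpha)\big)^{L_k}.$$
Since $1-bp\alpha(2-\alpha)<\mu$, we have $\sum_k\EE U_k^2<\infty$.

Let $H_k$ be the disagreement at the start of round $k$, and let $r_kH_k$ be the distance from node $3$ to its target at that time. Let $\chi_k$ indicate that the last update of the round is executed. Put $c_k=\beta$ for odd $k$ and $c_k=-\alpha$ for even $k$. Then
$$H_{k+1}=H_k(1+c_k\chi_kU_kr_k),\qquad0\le1-r_{k+1}\le\frac{1+\beta}{1-\alpha}\,U_k.$$
It follows that $\log(H_{k+1}/H_k)=c_k\chi_kU_k+O(U_k^2+U_{k-1}^2)$ for $k\ge2$. The errors are almost surely summable. The variables $c_k\chi_kU_k$ are independent with summable variances, so their centered series converges almost surely. Therefore
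\begin{equation}\label{track}
H_ke^{-a_k}\to H_*\in(0,\infty)\quad\text{almost surely},\qquad\text{where }a_k=\sum_{l<k}c_l\EE(\chi_lU_l).
\end{equation}

The sequence $a_k$ is deterministic. A short round changes it by an amount of exact order $1/k$, and a long round by $O(k^{-2})$. To \emph{descend}, make even rounds short and odd rounds long. To \emph{ascend}, do the opposite. Continued indefinitely, these modes would drive $a_k$ to $-\infty$ and $+\infty$, respectively. In stage $j=1,2,\dots$, descend for at least one round and until $a_k\le-\log j$. Then ascend until $a_k\ge1-\log j$.

The increments of $a_k$ tend to zero, and those of the long rounds are summable. So $a_k\le1-\log j+o(1)$ throughout stage $j$. By (\ref{track}), $H_k\to0$. The disagreement changes only in the last slot of a round, so $\HH(t)\to0$. Again by (\ref{track}), the ascent of stage $j$ increases $s_2-s_1$, and hence $s_2$, by at least $(H_*+o(1))(e-1)/j$. The harmonic series diverges, so $s_2(t)\to\infty$. The other two states follow because $\HH(t)\to0$.

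\medskip
\noindent(ii) We now use rounds of a fixed length $2L+2$. An ascending round schedules $(1,3)$ for $L$ slots, then $(3,2)$ for $L$ slots, and then the other two arcs once each. A descending round schedules $(2,3)$ for $L$ slots, then $(3,1)$ for $L$ slots, and then the other two arcs once each. Thus H6 holds with $K_t=4L+4$.

Let $S$ and $S'$ count the executed updates in the two runs of $L$ slots. An ascending round multiplies $\HH$ by at least
$$(1-\alpha)\max\big\{1,\ (1-(1-\alpha)^S)(1+\beta)^{S'}\big\}.$$
A descending round multiplies it by at most $(1+\beta)\big((1-\alpha)^S+(1-\alpha)^{S'}\big)$. Fix $L$ so large that the expected logarithms of these bounds are at least $1$ and at most $-1$, respectively.

At the start of each round, ascend if $\EE\log\HH(t)<\pm\sqrt t\log(t+1)$, and descend otherwise. The increments of $\log\HH$ are bounded, and those of the target tend to zero. Hence
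\begin{equation}\label{mean}
\EE\log\HH(t)=\pm\sqrt t\log t+O(1).
\end{equation}

It remains to bound the fluctuations. In the coordinates $(s_3-s_1,s_2-s_3)$, whose sum is $\HH$, all updates are nonnegative matrices with positive diagonal. The matrix of a round is strictly positive if both $(1,3)$ and $(2,3)$ are executed in it, which has probability at least $(bp)^2$.

Change the outcome of one round, and let $\tau$ be the number of further rounds up to and including the next strictly positive one. Until then, the two disagreements differ by a factor of at most $e^{C(1+\tau)}$ for a constant $C$. After that round, the two coordinate vectors are comparable entry by entry within such a factor, and nonnegative matrices preserve this comparison. Since $\EE\tau\le(bp)^{-2}$, the Doob martingale of $\log\HH(t)$ with respect to the rounds has increments bounded independently of $t$. Azuma's inequality and the Borel--Cantelli lemma give
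$$\log\HH(t)-\EE\log\HH(t)=O\big(\sqrt{t\log t}\big)\quad\text{almost surely}.$$
With (\ref{mean}), this proves the claim for the initial state used to define the schedule. After the first strictly positive round, the trajectory from any other admissible initial state stays within a constant factor of this one, so the same schedule serves all of them. \eop

\section{Conclusions}

Under joint connectivity over bounded windows, nondegenerate randomness prevents attraction and repulsion from being balanced precisely enough for a consensus to run away. With independently sampled arcs and attentions that do not fade, a spanning tree of arbitrary signs suffices. With nondegenerate attentions and averaging positive updates, a positive spanning tree suffices. For independent arcs and strongly connected windows, the decay exponent $1/2$ and the window order $\log t$ are optimal. We have not determined the best constant in front of $\log t$. We also do not know whether the rate in Theorem \ref{t1} can be raised to that of Theorem \ref{t2} without strong connectivity.

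\end{document}
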